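# Balanced Contrastive Learning with Detached Keys: When Long-Tailed Training Reaches the Regular Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced contrastive learning (BCL) was designed to place the $K$ classes of a long-tailed dataset at the vertices of a regular simplex in $\mathbb R^h$. It is now known that the simplex does not minimize the BCL loss. We show that the same loss can still produce it, without class frequencies or re-weighted anchors, if the gradient passes through the anchor only.

For unconstrained features, we analyze mini-batch training with Robbins–Monro steps, for all class sizes, batch sizes and temperatures. From almost every initialization, if within-class variability vanishes, the iterates almost surely converge to a second-order critical point of an energy that does not involve the class sizes. This point is a regular simplex when $h\ge K-1$, and in every dimension all classes satisfy one explicit loss bound. For small steps, variability does vanish with high probability when the initial classes are tight enough, a condition met by generic small initializations.

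For any smooth encoder with surjective Jacobian, sufficiently slow momentum keys and $h\ge K-1$, the simplex is the only locally stable non-constant collapsed equilibrium of the mean flow. We also prove that class-averaging, class-complement and, for general encoders, the momentum cannot be dropped.

## 1. Introduction

On balanced data, supervised contrastive learning (SCL) [2] is minimized when each class collapses to a point and these points form a regular simplex [3, 4]. On long-tailed data this symmetry is lost. Zhu et al. [1] proposed BCL to restore it. *Class-averaging* gives every class the same weight in the denominator of the loss, and *class-complement* adds a prototype of every class to every batch. Their Theorem 3 asserts that the simplex then minimizes the loss for all class sizes.

Jeong, Sohn and Lee [5] recently disproved that theorem. Head classes supply more anchors, so they still dominate the total loss. Their remedy is to re-weight the anchors, and its guarantee concerns global minimizers when $h\ge K-1$ and the batch contains every class.

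The supplement of [1] suggests another route. Its gradient analysis differentiates each anchor's loss with respect to that anchor alone. This is not the gradient of the total loss. It is the update obtained when the other embeddings, the *keys*, are detached. We show that this update has the balancing property that the loss lacks.

Our contributions are the following.

- **Convergence under any imbalance.** For unconstrained features and almost every initialization, within-class collapse under mini-batch training almost surely forces convergence to the simplex if $h\ge K-1$. For smaller $h$ it forces explicit bounds on every class's loss and separation. Collapse occurs with high probability for small steps and sufficiently tight initial classes (Theorem 2).
- **An explicit rate.** For temperature $\tau>1/(2K-2)$, a product of volumes is monotone along the class-level flow. This bounds the total excess loss of the mean flow from every sufficiently tight start with linearly independent centers, with no dependence on class sizes or batch size (Theorem 3).
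- **General encoders.** For $h\ge K-1$, a surjective Jacobian and slow momentum keys, the simplex is locally attracting for the mean flow, and every other non-constant collapsed equilibrium is unstable (Theorem 4).
- **Necessity.** No repulsive loss that sees only batch counts has the simplex as a critical point for all class frequencies (Theorem 1). The two components of BCL, and the momentum in Theorem 4, cannot be dropped (Theorem 5).

We do not prove collapse from arbitrary initializations, and we make no claim about test accuracy.

## 2. Related Work

**Geometry under imbalance.** Fang et al. [6] identified minority collapse. Minimizers of imbalanced contrastive losses are described through convex programs in [7–9], and [7] proves a benign landscape for a norm-relaxed SCL problem under conditions on temperature and dimension. Mixon et al. [10] study training dynamics for unconstrained features with the squared loss.

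**Restoring symmetry.** Symmetric geometries have been obtained with precomputed targets [11], fixed prototypes [12], nonnegative features [13] and re-weighted anchors [5]. The last is the closest work. We keep the per-anchor loss of [1], allow batches that miss most classes, and analyze training itself.

**Detached keys.** Detached keys and momentum encoders are standard since MoCo [14], and class-wise queues have been used on long-tailed data [15]. The role of momentum below resembles that of target networks in off-policy learning [16].

**Tools.** Softmax normalization turns a gradient flow into a gradient flow for a weighted metric, as observed for self-attention in [17]. We also use the ODE method [18], the Łojasiewicz convergence argument [19], a variant of saddle avoidance [20], and the rank-deficiency argument of Burer and Monteiro [21].

## 3. Method

### 3.1. Preliminaries

Fix $K\ge3$, $h\ge2$ and $\beta=1/\tau>0$. There are $N$ instances with labels $y_i\in[K]$ and arbitrary class sizes $n_y\ge1$. Their embeddings form $Z=(z_i)\in\mathcal M=(\mathbb S^{h-1})^N$. One instance of each class is its prototype, either a fixed exemplar or a learnable vector counted as one more instance. Write $P_x=I-xx^\top$.

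**Balanced contrastive loss.** A batch $B=(i_1,\dots,i_b)$ consists of $b\ge1$ independent uniform indices. The key list $S^a$ of anchor $i_a$ consists of the other $b-1$ entries and all $K$ prototypes. For a key list $S$, let $S_j$ be its class-$j$ part and $m_j^S$ the mean embedding of $S_j$. The loss of an anchor $x$ of class $y$ is

$$
\ell_y(x;S)=-\beta\,x\cdot m_y^S+\log\sum_{j=1}^K\frac1{|S_j|}\sum_{k\in S_j}e^{\beta x\cdot z_k}. \tag{1}
$$

This is Eq. (9) of [1] with the temperature restored.

**Class geometry.** Let $\delta=\max_{y_i=y_k}|z_i-z_k|$, and call $Z$ *collapsed* if $\delta=0$. The vector $m_y=\mathbb E\,m_y^S$ is a fixed convex combination $\sum_{y_i=y}\omega_iz_i$. For $\delta\le1$ define

$$
\zeta_y=m_y/|m_y|,\qquad G_{yj}=\zeta_y\cdot\zeta_j,\qquad \Delta=\max_{y,j}|\zeta_y-\zeta_j|.
$$

**Regular simplex.** The centers form a regular simplex if $G=G^*$, where $G^*$ has unit diagonal and off-diagonal entries $-1/(K-1)$. At a collapsed configuration, (1) equals $\ell_y(\zeta)=\log\sum_je^{\beta(G_{yj}-1)}$ for every batch. Put

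$$
L=\frac1K\sum_y\ell_y(\zeta),\qquad L^*=\log\big(1+(K-1)e^{-\beta K/(K-1)}\big),\qquad E=\sum_{y\ne j}e^{\beta G_{yj}}.
$$

Sums over $y\ne j$ run over ordered pairs. Since $\sum_{y\ne j}(G_{yj}-G^*_{yj})=|\sum_y\zeta_y|^2$, strict convexity in the off-diagonal entries gives $L\ge L^*$, with equality only at $G^*$. A *second-order critical point* of $E$ has zero gradient and positive semidefinite Hessian on $(\mathbb S^{h-1})^K$.

### 3.2. Analysis

**Drawback of loss minimization.** The failure found in [5] is shared by a large class of losses.

**Theorem 1.** *Draw $b$ labels independently from $\pi$. Suppose the batch loss at a collapsed configuration is a differentiable function $\mathcal L_\nu(\zeta)$ that may depend on the count vector $\nu$ but not on $\pi$. Suppose it is repulsive: for all $y\ne j$, some $\mathcal L_\nu$ depends on $\zeta_j$ only through $\zeta_y\cdot\zeta_j$, with positive derivative. If $\zeta$ is not contained in a line through the origin, then the $\pi$ for which $\zeta$ is critical for $\mathbb E\mathcal L_\nu$ form a proper algebraic subset of the probability simplex.*

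*Proof.* The gradient of $\mathbb E\mathcal L_\nu$ at $\zeta$ is a homogeneous polynomial in $\pi$. Its coefficients are positive multiples of the gradients of the $\mathcal L_\nu$. Choosing $\zeta_j\ne\pm\zeta_y$ shows that one coefficient is nonzero. ∎

For BCL, take the batch containing only class $y$. For SCL with $b\ge3$, take a batch containing exactly the classes $y$ and $j$.

**Solution.** Differentiate (1) in $x$ only, and set

$$
f_y(x;S)=-\tau\nabla_x\ell_y(x;S)=m_y^S-\sum_{k\in S}X_kz_k,
$$

where $X_k$ are the softmax weights in (1). At a collapsed configuration, the tangential force on every anchor of class $y$, in every batch, is

$$
V_y=-P_{\zeta_y}\sum_jp_{yj}\zeta_j=-\frac{\operatorname{grad}_yE}{2\beta Q_y},\qquad Q_y=\sum_je^{\beta G_{yj}},\quad p_{yj}=\frac{e^{\beta G_{yj}}}{Q_y}. \tag{2}
$$

Thus each class descends the unweighted energy $E$. The class frequencies entered only through the reaction of the anchors on the keys, which has been removed. Identity (2) fails away from collapse, so convergence needs a separate argument.

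### 3.3. Balanced Contrastive Learning with Detached Keys

**Mini-batch training.** Given independent batches $B_t$, update

$$
z_i^{t+1}=\frac{z_i^t+\eta_tF_i^{B_t}(Z^t)}{|z_i^t+\eta_tF_i^{B_t}(Z^t)|},\qquad F^B_i=\frac Nb\sum_{a:\,i_a=i}P_{z_i}f_{y_i}(z_i;S^a). \tag{3}
$$

The common factor $N/b$ only fixes the time scale. The *mean field* is $F_i=\mathbb EF_i^B=P_{z_i}\mathbb Ef_{y_i}(z_i;S)$.

**Theorem 2.** *Let the steps $\eta_t>0$ be deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Let $Z^0$ have a fixed density on $\mathcal M$ and be independent of the batches.*

1. *Almost surely on the event $\delta(Z^t)\to0$, the iterates converge to a collapsed configuration whose centers are a second-order critical point of $E$.*
2. *There is $c_0>0$, depending only on $K,h,\beta$, with the following property. If $Z^0$ takes values in $\mathcal U=\{\delta\le1,\ \delta^2<c_0\Delta\}$, then the probability of that event tends to one as $\sum\eta_t^2\to0$.*
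3. *If $h\ge K-1$, every second-order critical point of $E$ is a regular simplex. For all $K,h$, every such point satisfies, for all $y$ and $j\ne y$,*

$$
\ell_y\le\log\Big(1+(K-1)e^{-\beta+\beta^2/(h-1)}\Big),\qquad G_{yj}\le\frac{\beta}{h-1}+\frac1\beta W_0\Big(\frac{K-2}{e}\Big), \tag{4}
$$

*where $W_0$ is the Lambert function.*

*Proof.* See Section B of the Supplementary Material.

The constant $c_0$ is uniform in the imbalance, although the required step size may depend on the dataset. Classes in $\mathcal U$ may overlap heavily, because $\delta$ may be much larger than $\Delta$.

For example, let $z_i\propto e+\sigma g_i$ with $|e|=1$ and $g_i\perp e$, and suppose the class averages $\sum_{y_i=y}\omega_ig_i$ are not all equal. Then $\delta=O(\sigma)$ and $\Delta\asymp\sigma$, so this small initialization lies in $\mathcal U$ for small $\sigma$.

Part 3 also covers the iNaturalist sizes in [1], $K=8142$ and $h=1024$, where no simplex exists. At $\tau=0.1$, every class has loss at most $0.342$ and every pair has cosine at most $0.63$. No configuration has $L$ below $0.314$.

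**Remark.** If the first term of (1) is multiplied by $\alpha>1$, Theorem 2 holds with $\mathcal U$ replaced by the set where all within-class cosines exceed $1/\alpha$. For $\alpha=2$, within-class angles below $60^\circ$ suffice at every temperature. This is also proved in Section B.

**Rate of convergence.** The next result has no exceptional null set. Subscript $0$ denotes initial values.

**Theorem 3.** *Let $\beta<2(K-1)$. There is $c_1>0$, depending only on $K,h,\beta$, with the following property. Suppose $\delta_0\le1$ and the initial centers are linearly independent. Put*

$$
A_0=\frac{\sqrt{\det G_0}}{|\sum_y\zeta_y(0)|},\qquad \vartheta=\frac{A_0}{\Delta_0^{K-1}}.
$$

*If $\delta_0^2\le c_1\vartheta^K\Delta_0$, then the mean flow $\dot Z=F(Z)$ satisfies $\delta\to0$, $G\to G^*$, and*

$$
\int_0^\infty(L-L^*)\,dt\le\frac{\beta}{K-1-\beta/2}\Big(1+\log\frac1{A_0}\Big). \tag{5}
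$$

*Proof.* See Section C.

If $\beta\le K-1$ and $G_0\succeq s^2I$, the right side is at most $3\beta(1+\log(1/s))$. This does not depend on $K$ either.

**Framework with a momentum encoder.** Let $\theta\mapsto Z(\theta)\in\mathcal M$ be any smooth encoder. Write $F(Z,Z')$ for the mean field with anchors $Z$ and keys $Z'$, and consider

$$
\dot\theta=DZ(\theta)^\top F\big(Z(\theta),Z(\theta')\big),\qquad \dot\theta'=\varepsilon(\theta-\theta'). \tag{6}
$$

The first equation is gradient flow, with keys frozen, on the unweighted sum of the expected anchor losses.

**Theorem 4.** *Let $h\ge K-1$. Suppose $Z(\theta_*)$ is collapsed, its centers $\zeta$ are not all equal, and $DZ(\theta_*)$ maps onto the tangent space of $\mathcal M$. Then $(\theta_*,\theta_*)$ is an equilibrium of (6) if and only if $\zeta$ is critical for $E$. In that case, for all sufficiently small $\varepsilon>0$:*

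1. *If $\zeta$ is a regular simplex, every solution starting near $(\theta_*,\theta_*)$ converges exponentially to a point $(\theta,\theta)$ at which $Z(\theta)$ is a collapsed regular simplex.*
2. *Otherwise, the linearization has an eigenvalue with positive real part.*

*Proof.* See Section D.

## 4. Ablation Study

Our ablations are theoretical. Removing class-averaging means replacing $1/|S_j|$ by $1$ inside the logarithm in (1). Removing class-complement means not appending the prototypes, omitting absent classes, and skipping anchors that have no positive.

**Theorem 5.** *Suppose the class sizes are not all equal.*

1. *Let $b\ge3$. If class-averaging, class-complement or both are removed, then from any initialization the iteration (3) almost surely does not converge to a collapsed regular simplex.*
2. *Let $h\ge K$, and replace the second equation of (6) by $\theta'=\theta$. There are linearly independent inputs for which a normalized linear encoder has a linearly unstable equilibrium at a collapsed regular simplex.*

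*Proof.* See Section D.

Part 1 parallels the empirical finding in [1] that neither component helps alone, although that experiment is outside our model.

## 5. Conclusion

Class-averaging and class-complement do not balance the minimizer of the BCL loss, but they do balance the force on each anchor. With detached keys, collapsed equilibria are the critical points of an energy that ignores class sizes. For $h\ge K-1$, training selects the regular simplex from tight or generic small initializations of free features, and locally for encoders with surjective Jacobian and slow keys. It remains open which other initializations lead to collapse, and whether Theorem 4 has a global version.

## References

[1] J. Zhu, Z. Wang, J. Chen, Y.-P. P. Chen, Y.-G. Jiang. Balanced contrastive learning for long-tailed visual recognition. CVPR, 2022.

[2] P. Khosla et al. Supervised contrastive learning. NeurIPS, 2020.

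[3] F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.

[4] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[5] J. Jeong, J. Sohn, K. Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.

[6] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[7] T. Behnia, C. Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.

[8] T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

[9] R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.

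[10] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[11] T. Li et al. Targeted supervised contrastive learning for long-tailed recognition. CVPR, 2022.

[12] J. Gill, V. Vakilian, C. Thrampoulidis. Engineering the neural collapse geometry of supervised-contrastive loss. arXiv:2310.00893, 2023.

[13] G. Kini, V. Vakilian, T. Behnia, J. Gill, C. Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching. arXiv:2306.07960, 2023.

[14] K. He, H. Fan, Y. Wu, S. Xie, R. Girshick. Momentum contrast for unsupervised visual representation learning. CVPR, 2020.

[15] M.-K. Suh, S.-W. Seo. Long-tailed recognition by mutual information maximization between latent features and ground-truth labels. ICML, 2023.

[16] S. Zhang, H. Yao, S. Whiteson. Breaking the deadly triad with a target network. ICML, 2021.

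[17] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

[18] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

[19] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

[20] J. D. Lee et al. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

[21] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.

[22] J. Carr. Applications of Centre Manifold Theory. Springer, 1981.

# Supplementary Material

## A. Gradient Analysis

In Sections A and C, the positive constants $c,C$ and all implied constants depend only on $K,h,\beta$. Derivatives of maxima are upper right derivatives. Put $H=K(K-1)e^\beta-E$, so that $H\asymp\Delta^2$.

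**Lemma 1.** *Let $\delta\le1$, and let dots denote derivatives along $F$.*

- *(a) $P_{z_i}f_{y_i}(z_i;S)=V_{y_i}+O(\delta)$ for every $i$ and $S$.*
- *(b) $\dot\zeta_y=V_y+O(\delta^2)$.*
- *(c) If $y_i=y_k$, then $d=|z_i-z_k|^2$ satisfies $\dot d\le-2(\gamma\Delta^2-2\delta^2)d$, where $\gamma=e^{-2\beta}/(16K)$.*
- *(d) If $\Delta\le1$, then $|V|\ge c\Delta$.*

*Proof.* We have $1-|m_y|^2=\frac12\sum\omega_i\omega_k|z_i-z_k|^2\le\delta^2/2$, the sum being over class $y$. Hence $|m_y-\zeta_y|\le\delta^2/2$ and $|z_i-\zeta_{y_i}|\le2\delta$.

(a), (b). Expand the averages of $e^{\beta x\cdot z_k}$ and $e^{\beta x\cdot z_k}z_k$ over $S_j$ around $m_j^S$. The linear terms cancel. So $P_xf_y(x;S)=\phi_y(x;m^S)+O(\delta^2)$, where

$$
\phi_y(x;\mu)=(I-xx^\top)\Big(\mu_y-\frac{\sum_je^{\beta x\cdot\mu_j}\mu_j}{\sum_je^{\beta x\cdot\mu_j}}\Big).
$$

This function is smooth and $\phi_y(\zeta_y;\zeta)=V_y$, which gives (a).

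Next expand $\phi_y(z_i;m^S)$ around $(m_y;m)$. Average over $S$, and over $i$ with weights $\omega_i$. The linear terms cancel again, so $\dot m_y=\phi_y(m_y;m)+O(\delta^2)=V_y+O(\delta^2)$. Since $\dot\zeta_y=P_{\zeta_y}\dot m_y/|m_y|$, (b) follows.

(c). Both points feel the same field $\bar f=\mathbb Ef_y(\cdot\,;S)$, which is minus the gradient of a convex function. With $\lambda_i=z_i\cdot\bar f(z_i)$,

$$
\dot d=2(z_i-z_k)\cdot\big(\bar f(z_i)-\bar f(z_k)\big)-(\lambda_i+\lambda_k)d\le-(\lambda_i+\lambda_k)d. \tag{7}
$$

Moreover $\lambda_i\ge\frac12\mathbb E\sum_lX_l|z_i-z_l|^2-\delta^2/2$. Some class $j$ has $|z_i-\zeta_j|\ge\Delta/2$. Its keys satisfy $|z_i-z_l|^2\ge\Delta^2/8-4\delta^2$ and carry softmax mass at least $e^{-2\beta}/K$. Thus $\lambda_i\ge\gamma\Delta^2-2\delta^2$.

(d). Choose $y,k$ minimizing $G_{yk}$, which is at least $1/2$. For every $j$,

$$
P_{\zeta_y}\zeta_j\cdot P_{\zeta_y}\zeta_k=G_{jk}-G_{yj}G_{yk}\ge0.
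$$

Therefore $|V_y|\ge p_{yk}|P_{\zeta_y}\zeta_k|\ge c\Delta$. ∎

**Lemma 2.** *If $c_0$ is small enough, the mean flow started in $\mathcal U$ satisfies*

$$
\delta\le2\delta_0,\qquad \delta\to0,\qquad \liminf\Delta\ge c,\qquad \int_0^\infty\delta^2dt\le C\delta_0^2/\Delta_0.
$$

*Proof.* Let $r=\sqrt H$, and choose a constant $r_1>0$ such that $r\le r_1$ implies $\Delta\le1$. By (2) and Lemma 1(b), $\dot H\ge c|V|^2-C|V|\delta^2$. With Lemma 1(d), this gives constants $\kappa,c_2>0$ such that

$$
r\le r_1\ \text{ and }\ \delta^2\le c_2r\quad\Longrightarrow\quad\dot r\ge\kappa r.
$$

Consider the maximal initial interval on which $\delta\le2\delta_0$. If $\delta_0=0$, it is $[0,\infty)$ by (7). On this interval $\delta^2<4c_0\Delta_0\le\min(1,c_2r(0),c_2r_1)$ for small $c_0$. Hence $r(t)\ge\min(r_1,r(0)e^{\kappa t})$.

Let $t_1=\kappa^{-1}\log_+(r_1/r(0))$, so that $t_1\le C/\Delta_0$. Up to time $t_1$, Lemma 1(c) gives

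$$
\delta\le\delta_0e^{8\delta_0^2t_1}\le\delta_0e^{Cc_0}\le\tfrac32\delta_0.
$$

After $t_1$ we have $\Delta\ge c$ and $\delta^2\le8c_0$. For small $c_0$, Lemma 1(c) then makes $\delta$ decay at a fixed exponential rate. The interval is therefore infinite, and all claims follow. ∎

## B. Proof of Theorem 2

**Proof of part 3.** Strong convexity of the exponential on $[-\beta,\beta]$ gives

$$
E(G)\ge E(G^*)+c\Big|\sum_y\zeta_y\Big|^2+c\|G-G^*\|^2. \tag{8}
$$

Let $\zeta$, viewed as a $K\times h$ matrix, be second-order critical. Define the symmetric matrix $\Omega$ by $\Omega_{yj}=e^{\beta G_{yj}}$ for $y\ne j$ and $\Omega_{yy}=-\sum_{j\ne y}e^{\beta G_{yj}}G_{yj}$. Criticality says $\Omega\zeta=0$. We claim that $\Omega\succeq0$ when $h\ge K-1$.

If $\operatorname{rank}\zeta<h$, take a unit vector $e$ orthogonal to all centers, and any $u\in\mathbb R^K$. Replacing $\zeta_y$ by the normalization of $\zeta_y+su_ye$ changes $E$ by $\beta s^2u^\top\Omega u+O(s^4)$. Hence $\Omega\succeq0$.

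Otherwise $\operatorname{rank}\zeta\ge K-1$, so $\Omega=\pm vv^\top$. The off-diagonal entries are positive, and three reals cannot have pairwise negative products. So the sign is $+$.

Since $G^*-G$ has zero diagonal, convexity now gives $E(G^*)\ge E(G)+\beta\langle\Omega,G^*-G\rangle\ge E(G)$. By (8), $G=G^*$.

In any dimension, the spherical Laplacian of $E$ in $\zeta_y$ is nonnegative:

$$
\sum_{j:\,j\ne y}e^{\beta G_{yj}}\big(\beta(1-G_{yj}^2)-(h-1)G_{yj}\big)\ge0.
$$

Thus $u_j=\beta G_{yj}-\beta^2/(h-1)$ satisfies $\sum_{j\ne y}u_je^{u_j}\le0$. From $ue^u\ge e^u-1$ we get $\sum_{j\ne y}e^{u_j}\le K-1$. From $ue^u\ge-1/e$ we get $u_je^{u_j}\le(K-2)/e$. These are the two bounds in (4). ∎

Parts 1 and 2 need three lemmas. In the rest of this section, constants may also depend on the dataset and on $b$. Put $g=\max_B|F^B|$.

**Lemma 3.** *Almost surely there are times $0=t_0<t_1<\cdots$, depending only on the steps and batches, for which $T_k=\sum_{t_k\le t<t_{k+1}}\eta_t$ satisfies $T_k\to0$ and $\sum T_k=\infty$. Whenever $T_k\le1$, the points $x_k=Z^{t_k}$ obey*

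$$
x_{k+1}=x_k+T_kF(x_k)+R_k(x_k),\qquad |R_k|\le CT_k^2g,\quad \operatorname{Lip}R_k\le CT_k^2. \tag{9}
$$

*Also, $\sup_kT_k\to0$ in probability as $\sum\eta_t^2\to0$. Under each step of (3), preimages of null sets are null.*

*Proof.* For each of the $N^b$ batches, $\mu_t(B)=\sum_{s<t}\eta_s(\mathbf 1_{B_s=B}-N^{-b})$ is a martingale with second moment at most $\sum\eta_s^2$. Put

$$
\epsilon_t=\sup_{s\ge t}\Big(\eta_s+\sum_B|\mu_s(B)-\mu_t(B)|\Big).
$$

Martingale convergence gives $\epsilon_t\to0$ almost surely. Doob's inequality gives $\sup_t\epsilon_t\to0$ in probability as $\sum\eta_s^2\to0$. Let $t_{k+1}$ be the first time at which $T_k\ge\sqrt{\epsilon_{t_k}}$. Then $T_k\le\sqrt{\epsilon_{t_k}}+\epsilon_{t_k}$, which gives the claims about $T_k$.

For $\eta\le1$, one step is $x\mapsto x+\eta F^B(x)+\eta^2r(x)$, with $|r|\le Cg$ and $r$ bounded in $C^1$. The function $g$ is Lipschitz. By the discrete Gronwall inequality, every partial composition $\psi$ within window $k$ satisfies $|\psi(x)-x|\le CT_kg(x)$ and $\|\psi-\mathrm{id}\|_{C^1}\le CT_k$.

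Since the $F^B$ are smooth, the full composition is $x+\sum_t\eta_tF^{B_t}(x)$ plus an error satisfying the bounds in (9). The difference

$$
\sum_t\eta_tF^{B_t}-T_kF=\sum_B\big(\mu_{t_{k+1}}(B)-\mu_{t_k}(B)\big)F^B
$$

satisfies those bounds too, because $\epsilon_{t_k}\le T_k^2$.

Finally, each step is an analytic self-map of the connected compact manifold $\mathcal M$, homotopic to the identity through $\eta$. It has degree one, so it is onto. By Sard's theorem its Jacobian is not identically zero, so by analyticity the Jacobian vanishes only on a null set. Elsewhere the map is a local diffeomorphism. ∎

**Lemma 4.** *For every $\Delta_*>0$ there is $\epsilon>0$ with the following property. If $\delta(x_{k_0})\le\epsilon$, $\Delta(x_{k_0})\ge\Delta_*$ and $\sup_{k\ge k_0}T_k\le\epsilon$, then $Z^t$ converges to a collapsed configuration with $V=0$.*

*Proof.* Constants may depend on $\Delta_*$. Put

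$$
W=\sum_{y_i=y_l}|z_i-z_l|^2,\qquad U=E+W,\qquad q=|V|+\delta.
$$

Let $H_*>0$ be a lower bound for $H$ on $\{\Delta\ge\Delta_*\}$, and let $\mathcal R=\{W\le w,\ H\ge H_*/2\}$. For small $w\le H_*/2$, the function $U$ is analytic near $\mathcal R$. On $\mathcal R$, Lemma 1 and (2) give

$$
\dot W\le-cW,\qquad \dot U\le-cq^2,\qquad g+|\operatorname{grad}U|\le Cq.
$$

If $x_k\in\mathcal R$ and $\epsilon$ is small, (9) and Taylor's formula on $\mathcal M$ yield

$$
|x_{k+1}-x_k|\le CT_kq_k,\qquad U_{k+1}\le U_k-cT_kq_k^2,\qquad W_{k+1}\le(1-cT_k)W_k+CT_k^2.
$$

By induction, $W_{k+1}\le w$ and $H_{k+1}\ge H_{k_0}-W_{k_0}\ge H_*/2$. So the sequence stays in $\mathcal R$, and $U_k$ decreases to some $U_\infty$.

The Łojasiewicz inequality (see [19]) and compactness provide $\rho\in(0,1)$ such that $|U-U_\infty|^\rho\le C|\operatorname{grad}U|$ at all points of $\mathcal R$ where $U$ is close to $U_\infty$. If $U_k=U_\infty$ for some $k$, then $q_k=0$ and the sequence is constant from then on. Otherwise concavity gives, for large $k$,

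$$
(U_k-U_\infty)^{1-\rho}-(U_{k+1}-U_\infty)^{1-\rho}\ge cT_kq_k.
$$

Hence $\sum T_kq_k<\infty$ and $x_k$ converges. Since $\sum T_k=\infty$, the limit has $q=0$. The iterates inside window $k$ lie within $CT_k$ of $x_k$, so they converge too. ∎

**Lemma 5.** *Let $\mathcal C\subset\mathcal M$ be compact. Let $J$ be a matrix on $\mathbb R^{Nh}$ that agrees with $DF(x)$ on $T_x\mathcal M$ for all $x\in\mathcal C$. Let $\Pi$ be its spectral projector for the eigenvalues with positive real part. Suppose $\Pi x$ is constant on $\mathcal C$, and each $T_x\mathcal M$, $x\in\mathcal C$, meets the range of $\Pi$ nontrivially. Then $\mathcal C$ has a neighborhood $O$ such that, with probability one, $x_k$ does not eventually stay in $O$.*

*Proof.* Choose $\kappa>0$ and adapted norms on the range and kernel of $\Pi$ such that, for small $T>0$,

$$
\|(I+TJ)u\|\ge(1+3\kappa T)\|u\|\ \text{ on the range},\qquad \|(I+TJ)v\|\le(1+\kappa T)\|v\|\ \text{ on the kernel}.
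$$

Use the maximum of these norms on the direct sum. Call $d\ne0$ *unstable* if $\|\Pi d\|\ge\|d-\Pi d\|$.

Let $O$ be the $r$-neighborhood of $\mathcal C$. If $x,x'\in O$ have unstable difference $d$, then $\|d\|=\|\Pi d\|\le Cr$. Both points are then within $Cr$ of one point of $\mathcal C$, so $F(x)-F(x')=Jd+O(r\|d\|)$.

For small $r$ and $T_k$, (9) shows that the next difference is $(I+T_kJ)d$ up to an error of norm at most $\kappa T_k\|d\|$. It is again unstable, and its norm is at least $(1+2\kappa T_k)\|d\|$. Since $\sum T_k=\infty$, the two trajectories cannot both stay in $O$.

Fix a batch sequence as in Lemma 3 and a large $k_0$. Let $\Sigma$ be the set of points that stay in $O$ when started at window $k_0$. No two points of $\Sigma$ have unstable difference. For small $r$, each $x\in O$ has a tangent vector $v$ with $\|\Pi v\|>\|v-\Pi v\|$. So near each of its points, $\Sigma$ misses an open cone. Thus $\Sigma$ has no density point and is null.

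Pull $\Sigma$ back to time zero by Lemma 3, take the union over $k_0$, and apply Fubini's theorem. ∎

**Proof of part 1.** We apply Lemma 5 twice.

First let $\mathcal C$ consist of the configurations in which all $N$ points coincide. There the derivative of $F$ is

$$
(Jv)_i=\bar v_{y_i}-\frac1K\sum_j\bar v_j,\qquad \bar v_y=\sum_{y_i=y}\omega_iv_i.
$$

This matrix is a projection, so $\Pi=J$. It vanishes on $\mathcal C$, and its range contains nonzero tangent vectors at each point of $\mathcal C$. Hence the event that $\delta(x_k)$ and $\Delta(x_k)$ both tend to zero is null.

Next let $x_*$ be collapsed, with centers critical for $E$ but not second-order critical. Then $F(x_*)=0$. The collapsed configurations form an invariant manifold, and by (2) the derivative of $F$ on it is

$$
-\mathsf D\operatorname{Hess}E,\qquad \mathsf D=\operatorname{diag}\big((2\beta Q_y)^{-1}\big)\succ0. \tag{10}
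$$

This has a positive eigenvalue. Lemma 5 applies to $\{x_*\}$, with $DF(x_*)$ extended by zero on the normal space. Countably many of the resulting neighborhoods cover all such $x_*$. So the event of converging to one of these points is null.

On the event $\delta\to0$, we therefore have $\limsup\Delta(x_k)>0$ almost surely. Lemma 4 gives convergence to a collapsed critical point, which is almost surely second-order critical. ∎

**Proof of part 2.** Fix $Z^0\in\mathcal U$. By Lemma 2, there is $\Delta_*>0$ such that the mean flow eventually has $\Delta>2\Delta_*$ and $\delta<\epsilon/2$, with $\epsilon$ from Lemma 4. By (9) and Gronwall's inequality, $x_k$ follows this flow on any bounded time interval with error $O(\sup_kT_k)$.

So Lemma 4 applies once $\sup_kT_k$ is small enough. By Lemma 3, the probability of this tends to one. Dominated convergence handles random $Z^0$. ∎

**Proof of the Remark.** The field $f_y$ gains the term $(\alpha-1)m_y^S$. This leaves (2) unchanged and increases $\lambda_i$ when $\delta\le1$. Hence Lemmas 1 and 4 persist, with constants depending on $\alpha$.

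At coincident configurations, $(Jv)_i$ gains $-(\alpha-1)(v_i-\bar v_{y_i})$, which leaves $\Pi$ unchanged. So part 1 holds.

Inequality (7) now holds with $\lambda_i\ge\alpha(1-\delta^2/2)-1$. Fix $\delta_1>\delta_0$ at which this bound is positive. While $\delta\le\delta_1$, (9) gives

$$
\delta(x_{k+1})^2\le(1-cT_k)\delta(x_k)^2+CT_k^2.
$$

If $\sup_kT_k$ is small, $\delta$ therefore stays below $\delta_1$ and tends to zero. ∎

## C. Proof of Theorem 3

We project the centers to $\mathbb R^{K-1}$ and follow the volumes of the $K$ cones over the facets of their convex hull.

**Step 1: the key inequality.** Put

$$
a_y=\sum_{j:\,j\ne y}p_{yj}G_{yj},\qquad \mathcal T=(K-1)\sum_ya_y+\sum_{y\ne j}\sqrt{p_{yj}p_{jy}}.
$$

We claim that

$$
\frac{\mathcal T}K\ge\frac{K-1-\beta/2}{\beta}\,(L-L^*)\ge0. \tag{11}
$$

Let $\Gamma=\sum_{y\ne j}p_{yj}(G_{yj}-G_{yj}^*)$. Then

$$
\mathcal T=(K-1)\Gamma-\frac12\sum_{y\ne j}\big(\sqrt{p_{yj}}-\sqrt{p_{jy}}\big)^2.
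$$

Let $p^*$ be the softmax matrix of $G^*$, whose off-diagonal entries all equal some $p_*>0$. The rows of $p$ and $p^*$ sum to one, so the normalizers cancel in

$$
\mathcal J:=\sum_{y,j}(p_{yj}-p^*_{yj})\log\frac{p_{yj}}{p^*_{yj}}=\beta\Gamma-\beta p_*\Big|\sum_y\zeta_y\Big|^2\le\beta\Gamma.
$$

The elementary inequality $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$ gives

$$
\frac12\sum_{y\ne j}\big(\sqrt{p_{yj}}-\sqrt{p_{jy}}\big)^2\le2\sum_{y\ne j}\big(\sqrt{p_{yj}}-\sqrt{p_*}\big)^2\le\frac{\mathcal J}2.
$$

Thus $\mathcal T\ge(K-1-\beta/2)\Gamma$. Convexity of $L$ in $G$ gives $K(L-L^*)\le\beta\Gamma$, which proves (11).

Since $p_{yj}=1/K+O(\Delta^2)$ and $G_{yj}=1+O(\Delta^2)$, we also have

$$
\mathcal T/K\ge K-1-C\Delta^2. \tag{12}
$$

**Step 2: the projected simplex.** Let $s_0=\sum_y\zeta_y(0)$. Project orthogonally onto the $(K-1)$-dimensional subspace of $\operatorname{span}\{\zeta_y(0)\}$ perpendicular to $s_0$. Let $\xi(t)$ be the $K\times(K-1)$ matrix of projected centers in an orthonormal basis.

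Define $A(t)\in\mathbb R^K$ by $A\cdot u=\det[\xi\,|\,u]$. Then $|A_j|$ is the volume spanned by the rows other than $j$. Since $\sum_y\xi_y(0)=0$, all $A_j(0)$ are equal. Replacing $\zeta_j(0)$ by $s_0$ does not change the volume $\sqrt{\det G_0}$, so we may orient the basis to have $A_j(0)=A_0$.

Also $|\xi_y(0)|\le\Delta_0$, so Hadamard's inequality gives $\vartheta\le1$. Hence Lemma 2 applies if $c_1<c_0$.

We have $V_y=\zeta_y-\frac1K\sum_j\zeta_j+O(\Delta^2)$, so $\dot\Delta\le\Delta+C\Delta^2+C\delta_0^2$. Thus $D=\Delta+C\delta_0^2$ satisfies $\dot D\le D+CD^2$ and $D(0)=O(\Delta_0)$. Comparison gives $D\le2D(0)e^t$ while $CD(0)e^t\le1/2$. Afterwards we use $\Delta\le2$.

It follows that $\Delta$ and $|\dot\zeta_y|$ are $O(\Delta_0e^t)$ for all $t$. For a suitable constant $C_*\ge1$,

$$
|\xi_y|\le R,\qquad \Delta\le2R,\qquad\text{where } R(t)=\min(1,C_*\Delta_0e^t). \tag{13}
$$

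**Step 3: growth of the volumes.** By Lemma 1(b), $\dot\xi=M\xi+O(\delta^2)$, where $M_{yy}=a_y$ and $M_{yj}=-p_{yj}$ for $y\ne j$. Differentiating the determinant gives

$$
\dot A=(\operatorname{tr}M)A-M^\top A+O(R^{K-2}\delta^2).
$$

While all $A_j$ are positive, put $\Psi=\frac1K\sum_j\log A_j$ and $\chi=e^\Psi/R^{K-1}$. By Hadamard's inequality, $A_j\le R^{K-1}$. Hence $\Psi\le0$ and $A_j\ge R^{K-1}\chi^K$. Therefore

$$
\dot\Psi\ge\frac1K\Big((K-1)\sum_ya_y+\sum_{y\ne j}p_{yj}\frac{A_y}{A_j}\Big)-\frac{C\delta^2}{R\chi^K}\ge\frac{\mathcal T}K-\frac{C\delta^2}{R\chi^K}. \tag{14}
$$

The last step applies the arithmetic–geometric mean inequality to the terms $(y,j)$ and $(j,y)$.

Let $\mathcal E(t)$ be the integral over $[0,t]$ of the error term in (14). While $R<1$, we have $(\log R)'=1$, and $R^2$ has integral at most $1/2$ over that period. Using (12) and (13) during that period, and (11) afterwards, we get

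$$
\log\chi(t)\ge\log\vartheta-C-\mathcal E(t).
$$

As long as $\mathcal E\le1$, this gives $\chi\ge c\vartheta$, so no $A_j$ can reach zero. Since $1/R\le1+e^{-t}/\Delta_0$, Lemma 2 then yields

$$
\mathcal E(t)\le C\vartheta^{-K}\delta_0^2/\Delta_0\le Cc_1.
$$

For small $c_1$ this is below $1/2$, so $\mathcal E\le1$ for all time. Integrating (14), and using (11) and $\Psi\le0$, proves (5).

The nonnegative function $L-L^*$ is integrable and has bounded derivative, so it tends to zero. Hence $G\to G^*$. ∎

## D. Proof of Theorem 4 and Theorem 5

**Proof of Theorem 4.** Put $\Xi=DZ(\theta_*)$ and $\Theta=\Xi\Xi^\top\succ0$. Since $\Xi^\top$ is injective, the statement about equilibria follows from (2).

At an equilibrium, let $J$ be the derivative of $Z\mapsto F(Z,Z)$, and let $-\Lambda$ be the derivative of $F$ in its first argument. The operator $\Lambda$ is block diagonal. For an instance of class $y$, its block on $\zeta_y^\perp$ is

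$$
\Lambda_y=\sum_jp_{yj}(1-G_{yj})\,I+\beta\operatorname{Cov}_{j\sim p_{y\cdot}}(P_{\zeta_y}\zeta_j).
$$

It is positive definite because the centers are not all equal.

In the variables $u=\theta-\theta'$ and $u'=\theta'-\theta_*$, the linearization of (6) is

$$
\dot u=\Xi^\top(-\Lambda\Xi u+J\Xi u')-\varepsilon u,\qquad \dot u'=\varepsilon u.
$$

The components in $\ker\Xi$ contribute the eigenvalues $0$ and $-\varepsilon$, each $\dim\ker\Xi$ times. On the complement, in the coordinates $(\Xi u,\Xi u')$, the characteristic polynomial is

$$
\det(s+\varepsilon+\Theta\Lambda)\,\det\big(s-\varepsilon(s+\varepsilon+\Theta\Lambda)^{-1}\Theta J\big).
$$

As $\varepsilon\to0$, half of its roots tend to the eigenvalues of $-\Theta\Lambda$, which are negative. Substituting $s=\varepsilon\mu$ and applying Hurwitz's theorem shows that the others are $\varepsilon(\mu+o(1))$, where $\mu$ runs with multiplicity over the spectrum of $\Lambda^{-1}J$. This matrix does not involve the encoder.

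Let $\mathcal V$ be the space of tangent vectors that are constant on each class. The derivative of $F$ in the keys is $J+\Lambda$. It takes values in $\mathcal V$, because anchors of one class coincide and have the same law of keys. Also $\Lambda$ preserves $\mathcal V$. So $\Lambda^{-1}J$ preserves $\mathcal V$ and acts as $-I$ on the quotient.

On $\mathcal V$ it equals $-\Lambda^{-1}\mathsf D\operatorname{Hess}E$ by (10). Since $\Lambda^{-1}\mathsf D$ is symmetric positive definite, these eigenvalues are real and have the same signs as those of $-\operatorname{Hess}E$. If $\zeta$ is not a regular simplex, Theorem 2(3) gives a positive one. This proves part 2.

At a regular simplex, (8) shows that $\operatorname{Hess}E\succeq0$. It also shows that a null vector $v$ satisfies $\sum_yv_y=0$ and $v_y\cdot\zeta_j+\zeta_y\cdot v_j=0$. Since $\sum_y\zeta_y=0$ is the only linear relation among the centers, $\zeta_y\mapsto v_y$ extends to a skew-symmetric map. So the kernel is the tangent space of the manifold of regular simplices. Call its dimension $r$.

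For small $\varepsilon$, at most $r+\dim\ker\Xi$ eigenvalues of the linearization therefore lie outside the open left half-plane. By surjectivity, the equilibria $(\theta,\theta)$ with $Z(\theta)$ a collapsed regular simplex form, locally, a manifold of exactly this dimension. Its tangent space lies in the kernel of the linearization. So it is a center manifold, and all transverse eigenvalues have negative real part.

The reduction principle [22, Ch. 1–2] states that if an equilibrium is stable within such a center manifold, every nearby solution approaches a solution on that manifold exponentially. Here those solutions are constant, which proves part 1. ∎

**Proof of Theorem 5(1).** Let $\nu$ be the class counts of the other $b-1$ batch entries. At a collapsed configuration, class $j$ has total weight $w(\nu_j)$ inside the logarithm, where:

- $w(n)=n+1$ without class-averaging;
- $w(n)=\mathbf 1_{n\ge1}$ without class-complement;
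- $w(n)=n$ without both.

In each case $w$ is nondecreasing and $w(1)>w(0)$.

At a collapsed regular simplex, the mean force on class $y$ is $-\sum_{j\ne y}\kappa_jP_{\zeta_y}\zeta_j$, where

$$
\kappa_j=\mathbb E\,\frac{w(\nu_j)}{w(\nu_y)e^{\beta K/(K-1)}+\sum_{l\ne y}w(\nu_l)}
$$

and skipped anchors contribute zero. The only linear relation among the $K-1$ vectors $P_{\zeta_y}\zeta_j$ is that they sum to zero. So the force vanishes only if all $\kappa_j$ agree.

Choose distinct $y,j,k$ with $n_j>n_k$. Pair each count vector having $\nu_j>\nu_k$ with the one obtained by exchanging these two counts. The denominators agree, and the first vector is more likely by the factor $(n_j/n_k)^{\nu_j-\nu_k}>1$. Every pair therefore contributes nonnegatively to $\kappa_j-\kappa_k$. The pair with $\nu_y=b-2$ and $\nu_j=1$ contributes positively.

Thus the mean field is nonzero at every collapsed regular simplex. Lemma 3 uses only that the batch fields are smooth and tangent, so (9) still holds. Since $T_k\to0$ and $\sum T_k=\infty$, any limit of the iterates must be a zero of the mean field. ∎

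**Proof of Theorem 5(2).** Since the class sizes are unequal, there is $(t_y)\in\mathbb R^K$ with $\sum_yn_yt_y>0>\sum_yt_y$. Let $t\in\mathbb R^N$ have entries $t_{y_i}$, and put

$$
\Phi=\frac{tt^\top}{\mathbf 1\cdot t}+I-\frac{\mathbf 1\mathbf 1^\top}N.
$$

Then $\Phi\succ0$ and $\Phi\mathbf 1=t$. Take inputs $\varphi_i$ with Gram matrix $\Phi$, and the encoder $z_i=\theta\varphi_i/|\theta\varphi_i|$. Choose the matrix $\theta_*$ so that $\theta_*\varphi_i=\zeta_{y_i}$, where $\zeta$ is a regular simplex. By (2), this is an equilibrium.

Since $h\ge K$, some unit vector $e$ is orthogonal to all centers. Differentiating (2) gives

$$
J(t\otimes e)=-p_*\Big(\sum_yt_y\Big)\mathbf 1\otimes e.
$$

Also $\Theta(\mathbf 1\otimes e)=\Phi\mathbf 1\otimes e=t\otimes e$. So $\Theta J$ has the positive eigenvalue $-p_*\sum_yt_y$. The linearization $\Xi^\top J\Xi$ has the same nonzero eigenvalues as $\Theta J$, so the equilibrium is linearly unstable. ∎
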